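\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tD}{\widetilde D}

\title{Critical behavior of functional dependence\\ in scalar ergodic autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doukhan and Truquet showed that a uniformly ergodic autoregression may forget or retain a perturbation of one innovation, and related this transition to the sign of a Lyapunov exponent $\lambda$. We determine the exact form of the transition. We consider real-valued models with a bounded, smooth, non-monotone regression function and a noise density bounded below on compact sets, under a negative moment condition on difference quotients. The sine model with Gaussian noise is an example. Let $n\to\infty$ while the model approaches one with zero exponent, with $\sqrt n\lambda$ bounded below. We prove that, for every $q\ge1$, the functional dependence coefficients of the natural innovations satisfy
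\[
\delta_q(n)^q\sim C_q\,\E\left(\lambda+\sigma\cN/\sqrt n\right)_+ ,
\]
where $\cN$ is standard normal and $C_q,\sigma$ are positive constants. At the transition, the chain is a causal Bernoulli shift of its own innovations, but $\delta_q(n)$ has exact order $n^{-1/(2q)}$ and perturbed trajectories almost surely fail to synchronize. As the transition is approached, $\sum_n\delta_q(n)$ diverges like $|\lambda|^{-2+1/q}$ on the negative side, and $\lim_n\delta_q(n)$ vanishes like $\lambda^{1/q}$ on the positive side.
\end{abstract}

\vspace{0.5cm}
\noindent
{\sl 2020 Mathematics Subject Classification:} Primary 60J05; secondary 37H15, 60K05, 62M10.\\
{\sl Keywords and Phrases:} Functional dependence, synchronous coupling, zero Lyapunov exponent, critical exponents, renewal theory.

\section{Introduction}

Limit theorems for nonlinear time series are commonly proved under one of two kinds of assumptions. Mixing conditions \cite{D} restrict the law of the process. The approach of Wu \cite{Wu} starts instead from a causal Bernoulli shift
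\begin{equation}\label{BS}
X_t=H(\varepsilon_t,\varepsilon_{t-1},\ldots)
\end{equation}
of an i.i.d.\ sequence. It uses the coefficients $\delta_q(n)=\|X_n'-X_n\|_q$, where $X'_n$ is computed with $\varepsilon_0$ replaced by an independent copy. Its basic hypothesis is $\sum_n\delta_q(n)<\infty$.

Consider the autoregression
\begin{equation}\label{ar}
X_t=r(X_{t-1})+\varepsilon_t
\end{equation}
on the real line. Throughout the paper, $r$ is bounded and the innovations have a density $f_\varepsilon$ which is bounded away from zero on compact sets. The chain is then uniformly ergodic. Doukhan and Truquet \cite{DT} pointed out that this gives no control of $\delta_q(n)$ for the natural innovations. The coefficients decay geometrically when $r$ is a contraction. But if the Lyapunov exponent
\[
\lambda=\E\log|r'(X_0)|
\]
is positive, then under regularity assumptions two trajectories with common innovations do not synchronize, and the coefficients are not summable. A periodic family such as $r(x)=a\sin x$ passes from the first situation to the second as $a$ grows. The results of \cite{DT} describe the two sides of this transition, and leave open how functional dependence breaks down between them.

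The aim of this paper is to describe the transition itself. We assume that $r$ is smooth and not monotone, and that its difference quotients have a negative moment. Our main result, Theorem \ref{main}, states that near a parameter where $\lambda=0$, and as long as $\sqrt n\lambda$ is bounded below,
\begin{equation}\label{law}
\delta_q(n)^q\sim C_q\,\E\left(\lambda+\frac{\sigma\cN}{\sqrt n}\right)_+ .
\end{equation}
Here $\cN$ is standard normal and $\sigma^2$ is the long-run variance of $\log|r'(X_t)|$. Thus $\delta_q(n)^q$ is proportional to the mean positive part of the Gaussian approximation of the Lyapunov exponent at horizon $n$. The regression function and the noise enter only through $\lambda$, $\sigma$ and $C_q$. For $q=2$ we obtain, up to constant factors,
\[
\sum_n\delta_2(n)\asymp|\lambda|^{-3/2}\ \ (\lambda\uparrow0),\qquad
\delta_2(n)\asymp n^{-1/4}\ \ (\lambda=0),\qquad
\lim_n\delta_2(n)\asymp\lambda^{1/2}\ \ (\lambda\downarrow0).
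\]
The critical model forms a third regime. It has the representation \eqref{BS} on its natural innovations, although forward synchronization fails almost surely.

The qualitative picture is known in other settings. Baxendale and Stroock \cite{BS88} and Baxendale \cite{B91} showed that the two-point motion of a nondegenerate stochastic flow on a compact manifold is transient, null recurrent or positive recurrent according to the sign of $\lambda$. Intermittency and infinite stationary measures at zero exponent were obtained by Homburg and Kalle \cite{HK} for affine interval maps, and by Goverse, Homburg and Lamb \cite{GHL} for random circle endomorphisms. For diffusions with a fixed point, a linear law as $\lambda\downarrow0$ appears in \cite{B94}. The heuristic description of the logarithmic distance as a reflected random walk comes from physics \cite{YOC,Pik,HPH}. To our knowledge, neither the exact critical rate nor the law \eqref{law} has been proved before for smooth autoregressions.

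Two difficulties have to be addressed. The maps have critical points, so that distant trajectories can almost merge in one step. Moreover, \eqref{law} concerns a single time $n$, whereas an invariance principle only controls averages over time. The underlying renewal process has index $1/2$, the borderline case of the strong renewal theorem \cite{GL,CD}, and its law changes with $n$ and may be defective. We take only a lower bound from renewal theory. The matching upper bound comes from a monotonicity property of synchronous couplings.

Section \ref{s2} establishes this monotonicity. Section \ref{s3} contains the main results and their proofs. Section \ref{s4} checks the assumptions for analytic periodic models and shows that the Gaussian sine model has exactly one critical amplitude. We end with some open problems.

\section{Two synchronous couplings}\label{s2}

Let $(X_t)_{t\in\Z}$ be the stationary Markov chain \eqref{ar}, with $|r|\le R$. We define two other trajectories, driven by the same innovations $\varepsilon_1,\varepsilon_2,\ldots$ The first starts from $X_0'=r(X_{-1})+\varepsilon_0'$, where $\varepsilon_0'$ is an independent copy of $\varepsilon_0$. The second starts from a copy $\widetilde X_0$ of $X_0$, independent of everything else. For $n\ge1$ and $q\geq 1$, set
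\[
D_n=X_n'-X_n,\qquad \tD_n=\widetilde X_n-X_n,\qquad
\delta_q(n)=\|D_n\|_q,\qquad\widetilde\delta_q(n)=\|\tD_n\|_q .
\]
Both differences are bounded by $2R$, so no moment of the noise is needed. We say that the \emph{natural representation} exists if \eqref{BS} holds with the innovations of \eqref{ar}. In that case $\delta_q(n)$ is Wu's coefficient. The next result rests on the martingale used in \cite[Proposition 2.1]{DT}.

\begin{proposition}\label{mono}
The sequence $\E|\tD_n|$ is nonincreasing, and $\E|D_n|\le\E|\tD_n|$. The natural representation exists if and only if $\E|\tD_n|\to0$.
\end{proposition}

\begin{proof}
Given $\varepsilon_1,\ldots,\varepsilon_n$, the variables $X_n$ and $\widetilde X_n$ are i.i.d. By stationarity, for $\xi\in\R$,
\[
\E\cos(\xi\tD_n)=\E\left|\E\left[e^{i\xi X_n}\mid\varepsilon_1,\ldots,\varepsilon_n\right]\right|^2
=\E\left|\E\left[e^{i\xi X_0}\mid\varepsilon_{1-n},\ldots,\varepsilon_0\right]\right|^2 ,
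\]
which is nondecreasing in $n$. Similarly,
\[
\E\cos(\xi D_n)=\E\left|\E\left[e^{i\xi X_n}\mid X_{-1},\varepsilon_1,\ldots,\varepsilon_n\right]\right|^2\ge\E\cos(\xi\tD_n).
\]
The first two claims follow from $|d|=\pi^{-1}\int_\R(1-\cos\xi d)\xi^{-2}d\xi$. By martingale convergence, $\E\cos(\xi\tD_n)\to1$ for every $\xi$ if and only if $X_0$ is a.s.\ a function of $(\varepsilon_t)_{t\le0}$. Since $\tD_n$ is bounded, this proves the last claim.
\end{proof}

\section{Smooth models near a zero Lyapunov exponent}\label{s3}

\subsection{The scaling law}

Let $r=r_a$ depend on a parameter $a$ in an interval $A$, the noise distribution being fixed. To treat periodic and non-periodic models together, let $\Gamma$ be either $\{0\}$ or $T\Z$ with $T>0$. We write $|d|_\Gamma$ for the distance from $d$ to $\Gamma$.

\begin{description}
\item[H1] Each $r_a$ is continuously differentiable and invariant under translations by $\Gamma$. Both $r_a(x)$ and $r_a'(x)$ are continuous in $(a,x)$. There are constants $R$, $\Lambda$ and $\gamma\in(0,1]$ such that $|r_a|\le R$, $|r_a'|\le\Lambda$ and $|r_a'(x)-r_a'(y)|\le\Lambda|x-y|^\gamma$.
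\item[H2] There are $\alpha\in(0,1]$ and $C$ such that, for $a\in A$, $|z|\le R$ and $d\in[-2R,2R]\setminus\Gamma$,
\[
\E\,|r_a(z+\varepsilon_0+d)-r_a(z+\varepsilon_0)|_\Gamma^{-\alpha}\le C|d|_\Gamma^{-\alpha}.
\]
\end{description}

Assumption H2 plays the role of the logarithmic integrability condition in \cite[Theorem 3.1]{DT}. By Fatou's lemma it implies
\begin{equation}\label{neg}
\E|r_a'(z+\varepsilon_0)|^{-\alpha}\le C .
\end{equation}
In particular the exponent $\lambda_a$ is finite. We fix a \emph{critical parameter} $a_c\in A$, in the following sense.

\begin{description}
\item[H3] $\lambda_{a_c}=0$ and $r_{a_c}$ is not monotone.
\end{description}

Let $\sigma^2=\lim_n n^{-1}\mathrm{Var}\big(\sum_{t=1}^n\log|r'(X_t)|\big)$, computed at $a_c$. Lemma \ref{walk} shows that $0<\sigma<\infty$ and that $\lambda_a$ is continuous. We often omit the index $a$.

\begin{theorem}\label{main}
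Assume H1--H3 and let $q\ge1$. There is a constant $C_q\in(0,\infty)$ such that, if $n\to\infty$ and $a\to a_c$ with $\sqrt n\lambda_a$ bounded below, then
\[
\delta_q(n)^q\sim\widetilde\delta_q(n)^q\sim C_q\,G_n,\qquad\text{where }\ G_n=\E\left(\lambda_a+\frac{\sigma\cN}{\sqrt n}\right)_+ .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume H1--H3 and let $q\ge1$.
\begin{enumerate}[(i)]
\item For $a=a_c$, the natural representation exists, $\P(D_n\to0)=0$, and
\[
\delta_q(n)\sim\left(\frac{C_q\sigma}{\sqrt{2\pi n}}\right)^{1/q}.
\]
\item For $a$ near $a_c$ with $\lambda_a<0$, the natural representation exists and $\delta_q(n)^q\le Cn^{-1/2}e^{-c\lambda_a^2n}$, with $c,C>0$ independent of $a$ and $n$. As $a\to a_c$ through such values,
\[
\sum_{n\ge1}\delta_q(n)\sim\frac{C_q^{1/q}\sigma^2}{|\lambda_a|^{2-1/q}}\int_0^\infty\left[\E\left(\frac{\cN}{\sqrt t}-1\right)_+\right]^{1/q}dt .
\]
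\item For $a$ near $a_c$ with $\lambda_a>0$, the natural representation does not exist, and $\delta_q(n)$ has a limit $\delta_q(\infty)$. As $a\to a_c$ through such values, $\delta_q(\infty)\sim(C_q\lambda_a)^{1/q}$.
\end{enumerate}
\end{corollary}

The scaling law has a pathwise counterpart, with the same constant. The cumulated effect of a perturbation can be read from the unperturbed trajectory alone.

\begin{theorem}\label{path}
Assume H1--H3 and let $q\ge1$. If $n\to\infty$ and $a\to a_c$ with $\sqrt n\lambda_a$ bounded, then
\[
\max_{k\le n}\left|\sum_{t=1}^k|D_t|^q-C_q\max_{0\le j\le k}\sum_{t=1}^j\log|r_a'(X_t)|\right|=o_\P(\sqrt n).
\]
In particular, for $a=a_c$, $n^{-1/2}\sum_{t=1}^n|D_t|^q$ converges in law to $C_q\sigma|\cN|$.
\end{theorem}

\begin{remark}
For a linear process, $\widetilde\delta_2(n)^2=\sum_{k\ge n}\delta_2(k)^2$. At $a_c$, on the contrary, replacing one innovation has asymptotically the same effect as replacing the whole past, and $\sum_n\delta_2(n)^2=\infty$. The chain is nevertheless geometrically $\varphi$-mixing, uniformly in $a$. The constant $C_q$ is given in \eqref{Cq}. The half-normal limit in Theorem \ref{path} is of Darling--Kac type \cite{DK}.
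\end{remark}

In the proofs, $a$ is restricted to a small neighborhood of $a_c$. The positive constants $c$ and $C$ do not depend on $a$ and may change from line to line.

\subsection{The two-point motion}

We begin by splitting the noise. At $a_c$, the derivative $r'$ takes both signs, and hence has a zero. Since $\lambda_{a_c}=0$ and the stationary density is positive, $|r'|>1$ somewhere. Fix a compact interval $J$ containing a point where $r'_{a_c}>0$, a point where $r'_{a_c}<0$ and a point where $|r'_{a_c}|>1$. Let $p_*$ be the uniform density on $J$. Choose $\beta>0$ such that $f_\varepsilon(\cdot-z)\ge2\beta p_*$ for $|z|\le R$, and write
\[
f_\varepsilon(\cdot-z)=\beta p_*+(1-\beta)p_z .
\]
Each density $p_z$ is positive on $\R$.

We define a Markov chain $Y_t=(\zeta_t,D_t)$, with kernel $P=P_a$, on
\[
E=\big([-R,R]\cup\{*\}\big)\times\big([-2R,2R]\setminus\Gamma\big),
\]
where $*$ is an isolated point. Given the past $\cG_t$, which includes $Y_t$, draw $X_t$ with density $p_{\zeta_t}$ and set
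\[
D_{t+1}=r(X_t+D_t)-r(X_t).
\]
Using an independent coin, set $\zeta_{t+1}=*$ with probability $\beta$, and $\zeta_{t+1}=r(X_t)$ otherwise. Every $p_\zeta$ is bounded by a constant times some $f_\varepsilon(\cdot-z)$. Therefore H2 and \eqref{neg} hold with $X_t$ in place of $z+\varepsilon_0$, conditionally on $\cG_t$. In particular the chain stays in $E$. We write $y=(\zeta,d)$ for a point of $E$, and $E_\eta$ for the compact set $\{|d|_\Gamma\ge\eta\}$.

The map $\zeta\mapsto p_\zeta$ is continuous in $L^1$. By dominated convergence, $P$ is \emph{jointly Feller}: if $h_a(y)$ is bounded and continuous in $(a,y)$, then so is $P_ah_a(y)$.

From time $1$ on, each coupling of Section \ref{s2} has the law of the process $(X_t,D_t)$ just defined, for a suitable initial distribution. We renumber time so that $Y$ starts at $0$. Bounded shifts of time do not affect our statements. For both couplings, the initial difference is a mixture of variables $r(z'+\varepsilon')-r(z+\varepsilon)$, with $|z|,|z'|\le R$ and independent innovations $\varepsilon,\varepsilon'$. By \eqref{neg}, $r'\ne0$ a.e., so the level sets of $r$ are negligible and these variables a.s.\ avoid $\Gamma$. By continuity and compactness, the initial laws are tight in $E$ along every sequence $a\to a_c$.

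Set
\[
\kappa=\frac{\alpha\gamma}2,\qquad v(y)=|d|_\Gamma^\kappa,\qquad L_t=\log|D_t|_\Gamma,\qquad S_n=\sum_{t<n}\log|r'(X_t)|,
\]
and $e_t=\log|r'(X_t)|-(L_{t+1}-L_t)$. Then $L_t\le\log(2R)$ and
\begin{equation}\label{SL}
S_n=L_n-L_0+\sum_{t<n}e_t .
\end{equation}
Call $h_a(y)$ \emph{admissible} if it is continuous in $(a,y)$ and $|h_a|\le Cv$. We have
\begin{equation}\label{lip}
|D_{t+1}|\le\Lambda|D_t|_\Gamma\le Cv(Y_t)^2 .
\end{equation}
Hence $P\phi$ is admissible whenever $\phi$ is a continuous function of $d$ with $|\phi(d)|\le C|d|$.

\begin{lemma}\label{walk}
\begin{enumerate}[(a)]
\item $\E[e_t^2\mid\cG_t]\le Cv(Y_t)^2$, and the function $\bar e(y)=\E_ye_0$ is admissible.
\item The exponent $\lambda_a$ is continuous. There are uniformly bounded functions $\psi=\psi_a$ such that $S_n-n\lambda+\psi(\zeta_n)$ is a martingale.
\item We have $0<\sigma<\infty$. As $n\to\infty$ and $a\to a_c$, and for any initial laws, the process $n^{-1/2}(S_{\lfloor nt\rfloor}-nt\lambda_a)$ converges in law to $\sigma B_t$, where $B$ is a standard Brownian motion.
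\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_t=|D_{t+1}|_\Gamma/|D_t|_\Gamma\le\Lambda$. We have $\big|Q_t-|r'(X_t)|\big|\le C|D_t|_\Gamma^\gamma$. This follows from the mean value theorem if $|D_t|_\Gamma$ is small, and is trivial otherwise. For $u,w>0$,
\[
|\log u-\log w|^2\le4\alpha^{-2}|u-w|^\alpha(u^{-\alpha}+w^{-\alpha}).
\]
The bound in (a) thus follows from H2 and \eqref{neg}. These two conditions also give uniformly bounded conditional exponential moments for $|\log Q_t|$ and $\big|\log|r'(X_t)|\big|$. By truncation, their conditional moments are continuous in $(a,y)$, with or without the absolute values. This proves (a).

The process $(\zeta_t)$ is a Markov chain which jumps to $*$ with probability $\beta$ from every state. Hence
\[
\big|\E_\zeta\log|r'(X_t)|-\lambda\big|\le C(1-\beta)^t .
\]
So $\lambda_a$ and $\psi(\zeta)=\sum_{t\ge0}\big(\E_\zeta\log|r'(X_t)|-\lambda\big)$ are bounded and continuous in $(a,\zeta)$, and (b) follows.

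The increments of this martingale have bounded conditional fourth moments. Their conditional variance is a continuous function of $(a,\zeta_t)$. By the uniform Doeblin property, its time average converges in probability to its stationary mean at $a_c$, which is $\sigma^2$. The martingale functional central limit theorem gives the convergence in (c). If $\sigma$ were zero, the increments would vanish a.s.\ in the stationary chain at $a_c$. Then $\log|r'_{a_c}|$ would be essentially bounded, which is impossible because $r'_{a_c}$ is continuous and has a zero.
\end{proof}

\subsection{Regeneration cycles}

\begin{lemma}\label{small}
There are a continuous function $s:E\to[0,1/2]$ and a compactly supported probability measure $\nu$ on $E$, both independent of $a$, such that $P(y,\cdot)\ge2s(y)\nu$. At $a_c$, for each $y$, we have $P^ks(y)>0$ for all large $k$. Moreover, $\nu P(E\setminus E_\eta)>0$ for every $\eta>0$.
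\end{lemma}

\begin{proof}
Let $\Delta_d(x)=r(x+d)-r(x)$. By H1 and the choice of $J$, there are small constants $c_0,d_0>0$ such that, for $0<|d|\le d_0$, the interval $\Delta_d(J)$ contains $[-c_0|d|,c_0|d|]$ and a point of modulus $(1+c_0)|d|$.

Let $\nu$ be the uniform law on $\{*\}\times I$, where $I=[c_0d_0/4,c_0d_0/2]$. If $d_0/2\le|d|\le d_0$, then $\Delta_d$ is $2\Lambda$-Lipschitz and $\Delta_d(J)\supset I$. The image of $p_*$ under $\Delta_d$ therefore dominates a fixed multiple of the Lebesgue measure on $I$. We can take for $s$ a small continuous function which is positive exactly on $\{*\}\times\{d_0/2<|d|<d_0\}$.

For any $d\notin\Gamma$, the function $\Delta_d$ is not identically zero, by H2. Also $\inf|\Delta_d|=0$, since otherwise $r(kd)$ would be unbounded in $k$. As $p_z>0$, the chain can thus go from any state to $\{*\}\times\{0<|d|<d_0\}$ in two steps. From a state $(*,d)$ of this set, with positive probability, the next state has $\zeta=*$ and a difference whose modulus lies in any prescribed open subinterval of $(0,(1+c_0)|d|)$. This gives the last claim and, by iteration, the claim on $P^ks$.
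\end{proof}

We now use Nummelin's splitting \cite{Num}. After the transition from $Y_{t-1}$ to $Y_t$, declare $t$ a regeneration time with probability $s(Y_{t-1})\frac{d\nu}{dP(Y_{t-1},\cdot)}(Y_t)$, and include this decision in $\cG_t$. Let $\tau=T_1\le T_2\le\cdots$ be the successive regeneration times, possibly infinite, and $T_0=0$. At each finite regeneration time, $Y$ restarts from $\nu$, independently of its previous values.

The kernel $\bar P=P-s\otimes\nu$ is jointly Feller, satisfies $\bar P\ge P/2$, and
\[
\E_y[h(Y_t);\tau>t]=\bar P^th(y),\qquad \P_y(\tau=t+1)=\bar P^ts(y).
\]
Lemma \ref{small} and continuity in $a$ give an integer $k_0$ such that
\begin{equation}\label{aper}
\P_\nu(\tau=k_0)\ge c,\qquad\P_\nu(\tau=k_0+1)\ge c .
\end{equation}
Define
\[
\mu_a(h)=\E_\nu\sum_{t<\tau}h(Y_t),\qquad b_a=\mu_a(\bar e).
\]
We write $\mu(h)$ and $b$ for the values of these quantities at $a_c$.

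\begin{lemma}\label{cycle}
\begin{enumerate}[(a)]
\item For all $y\in E$, $\E_y\big(\sum_{t<\tau}v(Y_t)\big)^2\le C$.
\item At $a_c$, $\tau$ is a.s.\ finite from every state. For tight initial laws,
\[
\lim_{m\to\infty}\limsup_{a\to a_c}\P(\tau>m)=0.
\]
For admissible $h$, $\mu_a(h)\to\mu(h)$ as $a\to a_c$.
\item We have $b>0$. If $\lambda_a>0$, then $\tau$ is a.s.\ finite from every state and $\lambda_a\E_\nu\tau=b_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{walk}(c), there is $k$ such that $\P_\zeta(\kappa S_k>4)>1/3$ for all $\zeta$ when $a=a_c$. By lower semicontinuity and compactness, this remains true near $a_c$. By Lemma \ref{walk}(a) and \eqref{lip}, $\E_y|\sum_{t<k}e_t|\le C_kv(y)$. Hence, for $\eta$ small enough and $y\notin E_\eta$, \eqref{SL} shows that $v(Y_k)\ge 8v(y)$ with probability at least $1/4$. Consequently
\[
P^kv-v\ge v-C\mathbf 1_{E_\eta}\quad\text{on }E.
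\]
The event $\{t<\tau\}$ belongs to $\cG_t$. Summing over $t<\tau\wedge n$ and telescoping, we obtain
\[
\E_y\sum_{t<\tau\wedge n}v(Y_t)\le k\|v\|_\infty+C\,\E_y\sum_{t<\tau}\mathbf 1_{E_\eta}(Y_t).
\]
By Lemma \ref{small} and compactness, there is $k'$ such that $\P_y(\tau\le k')\ge c$ for all $y\in E_\eta$ and all $a$ near $a_c$. The last expectation is therefore at most $k'/c$. This bounds the first moment uniformly in $y$. Expanding the square and using the Markov property bounds the second moment by twice the square of that bound.

(b) By (a), $\sum_{t<\tau}|e_t|$ is a.s.\ finite. On $\{\tau=\infty\}$, \eqref{SL} then gives $\sup_nS_n<\infty$. But at $a_c$, the values of $S$ at the visits of $\zeta$ to $*$ form a centered random walk, which is nondegenerate since $\sigma>0$. Thus $\sup_nS_n=\infty$ a.s., and $\tau$ is finite.

The functions $\bar P_a^m1(y)$ are continuous in $(a,y)$ and decrease to zero at $a_c$. Dini's theorem gives the second claim. Finally, each term of $\mu_a(h)=\sum_t\nu\bar P_a^th$ is continuous in $a$, and by (a)
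\begin{equation}\label{tail}
\sum_{t\ge m}\nu\bar P_a^t|h|\le C\,\P_\nu(\tau>m).
\end{equation}
This gives the third claim.

(c) For admissible $h$, the function $\chi=\sum_{t\geq0}\bar P^th$ is bounded by (a), and $P\chi-\chi=-h+s\mu_a(h)$. Set
\[
M_t=L_t+\psi(\zeta_t)-\chi(Y_t).
\]
Then $|M_t-L_t|\le C$, and Lemma \ref{walk}(b) gives
\begin{equation}\label{drift}
\E[M_{t+1}-M_t\mid\cG_t]=\lambda_a+(h-\bar e)(Y_t)-\mu_a(h)s(Y_t).
\end{equation}
Take $h=\bar e$, so that the right-hand side is $\lambda_a-b_as(Y_t)$.

Suppose that $b\le0$. At $a_c$ and under $\P_\nu$, $M$ is then a submartingale which is bounded above. It converges a.s.\ to a finite limit, so $\inf_tL_t>-\infty$. However, there are infinitely many i.i.d.\ cycles, and each goes below any given level with positive probability, by Lemma \ref{small} and $\bar P\ge P/2$. This contradiction shows that $b>0$.

Now let $\lambda_a>0$. Optional stopping gives
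\[
\lambda_a\E_y(\tau\wedge n)=b_a\P_y(\tau\le n)+\E_y(M_{\tau\wedge n}-M_0).
\]
Since $M$ is bounded above, $\E_y\tau$ and $\E_\nu\tau$ are finite. The increments of $M$ have bounded conditional first absolute moments, so we may let $n\to\infty$. Under $\P_\nu$, the variables $M_\tau$ and $M_0$ have the same law. Hence $\lambda_a\E_\nu\tau=b_a$.
\end{proof}

We can now identify the constant. With $\phi_q(d)=|d|^q$, set
\begin{equation}\label{Cq}
C_q=\frac{\mu(P\phi_q)}{b}\in(0,\infty).
\end{equation}

\subsection{Counting the cycles}

Let $N_t=\#\{k\ge1:T_k\le t\}$. The next proof is valid for any tight family of initial laws.

\begin{proof}[Proof of Theorem \ref{path}]
Let $h_t$ be either $e_t$ or $|D_{t+1}|^q$, and let $h(Y_t)=\E[h_t\mid\cG_t]$. In both cases $h$ is admissible and $\E[h_t^2\mid\cG_t]\le Cv(Y_t)$. We claim that
\begin{equation}\label{lln}
\sup_{t<T_{k+1}}\Big|\sum_{i<t}h_i-\mu_a(h)N_t\Big|=O_\P(\sqrt k),
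\end{equation}
uniformly in $a$. By Lemma \ref{cycle}(a), the martingale $\sum_{i<t\wedge T_{k+1}}(h_i-h(Y_i))$ has variance at most $C(k+1)$. By Doob's inequality we may therefore replace $h_i$ by $h(Y_i)$. The sums of $h(Y_i)$ over the cycles $[T_j,T_{j+1})$, $j\ge1$, are i.i.d., provided that we append independent copies after an infinite cycle. They have mean $\mu_a(h)$ and bounded variance, so Kolmogorov's inequality controls the complete cycles. The initial segment and the incomplete cycle are each bounded by the maximum of $k+1$ variables with bounded second moments. This proves \eqref{lln}.

Fix $K>0$ and take $k=\lceil K\sqrt n\rceil$. By \eqref{SL}, \eqref{lln} and $b_a\to b$,
\[
S_t=L_t+bN_t+o_\P(\sqrt n)\qquad\text{uniformly in }t<T_{k+1}.
\]
The process $L$ is bounded above, and it is bounded below at regeneration times. Since $b>0$ and $N$ is nondecreasing, it follows that
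\begin{equation}\label{max}
\max_{j\le t}S_j=bN_t+o_\P(\sqrt n)
\end{equation}
uniformly in $t<T_{k+1}$. On $\{T_{k+1}\le n\}$, this forces $\max_{j\le n}S_j\ge bK\sqrt n-o_\P(\sqrt n)$. By Lemma \ref{walk}(c), the limiting probability of this event is arbitrarily small when $K$ is large. Therefore \eqref{max} holds uniformly in $t\le n$.

In the same way, \eqref{lln} gives $\sum_{i<t}|D_{i+1}|^q=\mu(P\phi_q)N_t+o_\P(\sqrt n)$ uniformly in $t\le n$. Together with \eqref{max}, this proves the first claim. The second follows because $\max_{t\le1}B_t$ has the law of $|\cN|$.
\end{proof}

Suppose that $\sqrt n\lambda_a\to\ell\in\R$. Let $\Theta_w\in(0,\infty]$ be the first time at which $\sigma B_t+\ell t$ reaches $w>0$. Its density on $(0,\infty)$ and its Laplace transform are
\[
f_w(t)=\frac{w}{\sigma\sqrt{2\pi t^3}}\,e^{-(w-\ell t)^2/(2\sigma^2t)},\qquad
\E e^{-u\Theta_w}=e^{-w\Psi_\ell(u)},\qquad
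\Psi_\ell(u)=\frac{\sqrt{\ell^2+2\sigma^2u}-\ell}{\sigma^2}.
\]
Integration in $w$ gives, for $t,u>0$,
\begin{equation}\label{int}
\int_0^\infty f_w(t)\,dw=\E\left(\ell+\frac{\sigma\cN}{\sqrt t}\right)_+,\qquad
\int_0^\infty e^{-ut}\,\E\left(\ell+\frac{\sigma\cN}{\sqrt t}\right)_+dt=\frac1{\Psi_\ell(u)}.
\end{equation}
Since $\{T_k\le t\}=\{N_t\ge k\}$, \eqref{max} and Lemma \ref{walk}(c) imply that, for $x>0$,
\begin{equation}\label{Tk}
T_{\lceil x\sqrt n\rceil}/n\longrightarrow\Theta_{bx}\qquad\text{in law on }[0,\infty].
\end{equation}
Under $\P_\nu$, $T_k$ is a sum of $k$ independent copies of $\tau$. Set $g(u)=1-\E_\nu e^{-u\tau}$. Then \eqref{Tk} yields $\sqrt n\,g(u/n)\to b\Psi_\ell(u)$. This holds along every such sequence $(a,n)$, and $g$ is monotone. Hence
\begin{equation}\label{lap}
g(u)\sim b\,\Psi_{\lambda_a}(u)\qquad\text{as }u\downarrow0\text{ and }a\to a_c\text{ with }\lambda_a^2/u\text{ bounded}.
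\end{equation}

\subsection{From averages to a fixed time}

Let $\rho_n=\sum_{k\ge0}\P_\nu(T_k=n)$. The first part of the next proof adapts the classical lower bound in the renewal theorem with infinite mean \cite{GL,CD}.

\begin{lemma}\label{lower}
If $n\to\infty$, $a\to a_c$ and $\sqrt n\lambda_a\to\ell\in(-\infty,\infty]$, then $\liminf\rho_n/G_n\ge1/b$.
\end{lemma}

\begin{proof}
All probabilities are taken under $\P_\nu$. Assume first that $\ell$ is finite. By \eqref{lap}, there is $u_0>0$ such that, for $a$ near $a_c$ and $\lambda_a^2\le u\le u_0$,
\[
g(u)\le C\sqrt u,\qquad \E\left[e^{-u\tau}(1-e^{-u\tau})\right]=g(2u)-g(u)\ge c\sqrt u .
\]
Let $K\ge1$. The event $\{\tau>K/u\}$ contributes at most $e^{-K}g(u)$ to this expectation. The event $\{\tau<1/(Ku)\}$ contributes at most $2g(Ku)/K$. For a large fixed $K$, we deduce that
\begin{equation}\label{window}
\P\left(\frac1{Ku}\le\tau\le\frac Ku\right)\ge c\sqrt u\qquad\text{if }\lambda_a^2\le u\le u_0/K.
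\end{equation}

Let $F(\theta)=\E[e^{(i\theta-1/n)\tau};\tau<\infty]$, and let $\tau'$ be an independent copy of $\tau$. Then
\[
1-|F(\theta)|^2\ge\E\left[e^{-(\tau+\tau')/n}\big(1-\cos(\theta(\tau-\tau'))\big);\ \tau,\tau'<\infty\right].
\]
Let $\theta_0=K^{-2}\min(u_0,1/(2k_0))$. If $\max(\lambda_a^2,1/n)\le|\theta|\le\theta_0$, restrict the expectation to $\tau'=k_0$ and to the event in \eqref{window} with $u=K|\theta|$. There $\tau\le n$ and $1/(2K^2)\le|\theta|(\tau-\tau')\le1$. So the expectation is at least $c\sqrt{|\theta|}$. For $\theta_0\le|\theta|\le\pi$, the same bound follows from \eqref{aper}. With $k=\lceil x\sqrt n\rceil$, we get
\[
|F(\theta/n)|^k\le e^{-cx\sqrt{|\theta|}}\qquad\text{for }\max(n\lambda_a^2,1)\le|\theta|\le\pi n .
\]
Fourier inversion, \eqref{Tk} and dominated convergence now give
\[
e^{-1}n\,\P(T_k=n)=\frac1{2\pi}\int_{-\pi n}^{\pi n}e^{-i\theta}F(\theta/n)^kd\theta\longrightarrow e^{-1}f_{bx}(1).
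\]
We have $\sqrt n\rho_n=\int_0^\infty n\,\P(T_{\lceil x\sqrt n\rceil}=n)\,dx$. Fatou's lemma and \eqref{int} yield $\liminf\sqrt n\rho_n\ge b^{-1}\E(\ell+\sigma\cN)_+$, which is the claim.

Assume now that $\ell=\infty$, so that $G_n\sim\lambda_a$. Let $m=\lceil\lambda_a^{-2}\rceil$ and fix an integer $K\geq1$. Since $G_j\ge\lambda_a$, the first case gives
\[
\min_{m\le j\le(K+2)m}\rho_j\ge(1-o(1))\lambda_a/b .
\]
Let $W$ be the delay from $n_0=n-(K+2)m$ to the first regeneration at or after $n_0$. Conditioning on $W$,
\[
\rho_n\ge(1-o(1))\,\P\big(W\le(K+1)m\big)\,\lambda_a/b .
\]
The sum of $\rho_j$ over any $m$ consecutive integers is at most $\sum_{j<m}\rho_j\le e/g(1/m)\le C/\lambda_a$. Grouping the indices in blocks of length $m$, we obtain
\begin{align*}
\P\big(W>(K+1)m\big)&=\sum_{j<n_0}\rho_j\,\P\big(\tau>n_0-j+(K+1)m\big)\\
&\le C\lambda_a\E(\tau-Km)_+\le C\lambda_a\left[\E\tau-Km\,g\left(\frac1{Km}\right)\right].
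\end{align*}
The last step uses $(1-e^{-u\tau})/u\le\min(\tau,1/u)$. By Lemma \ref{cycle}(c) and \eqref{lap}, the right-hand side converges to $Cb\,[1-K\Psi_1(1/K)]$. This tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Passing to subsequences, we may assume that $\sqrt n\lambda_a\to\ell\in(-\infty,\infty]$.

We start with the lower bound. Let $\phi$ be continuous with $0\le\phi(d)\le C|d|$ on $[-2R,2R]$, and let $h=P\phi$. Decompose according to the first and the last regeneration up to time $n$. For fixed $m$ and $n\geq 2m$,
\[
\E h(Y_n)\ge\sum_{i=1}^m\sum_{j=0}^m\P(\tau=i)\,\rho_{n-i-j}\,\nu\bar P^jh .
\]
Apply Lemma \ref{lower}, and then let $m\to\infty$ using Lemma \ref{cycle}(b). We obtain
\begin{equation}\label{liminf}
\liminf\frac{\E\phi(D_n)}{G_n}\ge\frac{\mu(P\phi)}b,\qquad
\liminf\frac{\E\phi(\tD_n)}{G_n}\ge\frac{\mu(P\phi)}b .
\end{equation}

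We next bound $x_n=\E|\tD_n|$ from above. With $h=P\phi_1$, regeneration gives
\[
\sum_{t\ge0}e^{-ut}\E h(Y_t)=\E\sum_{t<\tau}e^{-ut}h(Y_t)+\frac{\E e^{-u\tau}}{g(u)}\sum_{t\ge0}e^{-ut}\nu\bar P^th .
\]
The first term on the right is bounded. As $u\downarrow0$ and $a\to a_c$, Lemma \ref{cycle}(b) and \eqref{tail} show that $\E e^{-u\tau}\to1$ and that the last series tends to $\mu(h)$. If $\ell$ is finite, \eqref{lap} therefore yields
\[
\frac1{\sqrt n}\sum_{t\ge1}e^{-ut/n}x_t\longrightarrow\frac{C_1}{\Psi_\ell(u)},\qquad u>0.
\]
By \eqref{int} and the continuity theorem for Laplace transforms, for $0<\eta<1$,
\[
\frac1{\sqrt n}\sum_{(1-\eta)n<t\le n}x_t\longrightarrow C_1\int_{1-\eta}^1\E\left(\ell+\frac{\sigma\cN}{\sqrt t}\right)_+dt .
\]
By Proposition \ref{mono}, every term of the sum is at least $x_n$. Letting $\eta\downarrow0$, we get
\begin{equation}\label{limsup}
\limsup\frac{\E|D_n|}{G_n}\le\limsup\frac{\E|\tD_n|}{G_n}\le C_1 .
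\end{equation}
If $\ell=\infty$, then for every $K$ we eventually have $x_n\le x_{\lceil K/\lambda_a^2\rceil}$. The finite case gives $\limsup x_n/\lambda_a\le C_1\E(1+\sigma\cN/\sqrt K)_+$. Letting $K\to\infty$ proves \eqref{limsup} in this case too.

Finally, apply \eqref{liminf} to the two nonnegative functions $\phi_q$ and $(2R)^{q-1}\phi_1-\phi_q$. The two lower bounds add up to $(2R)^{q-1}C_1$, which is the upper bound given by \eqref{limsup} for the sum. Both lower bounds are therefore limits, for each of the two couplings.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The equivalent is Theorem \ref{main} with $a=a_c$. The representation exists by Proposition \ref{mono}. There are a.s.\ infinitely many regenerations, and $|D_t|$ is bounded away from zero at each of them.

(ii) Choose $c_1>0$ so small that $h=\bar e-c_1v$ satisfies $\mu_a(h)\ge0$ near $a_c$. For the corresponding process $M$, the drift \eqref{drift} is at most $\lambda_a-c_1v(Y_t)$. The increments of $M$ have uniformly bounded conditional exponential moments. Hence, for small $\theta>0$,
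\[
\E\left[e^{\theta(M_{t+1}-M_t)}\mid\cG_t\right]\le1+\theta\lambda_a-c_1\theta v(Y_t)+C'\theta^2 .
\]
Take $\theta=|\lambda_a|/(2C')$. The right-hand side becomes $1-c\lambda_a^2-c_1\theta v(Y_t)$. Since $M_0$ is bounded above,
\[
c_1\theta\sum_{t\ge n}\E\left[v(Y_t)e^{\theta M_t}\right]\le\E e^{\theta M_n}\le Ce^{-c\lambda_a^2n}.
\]
Near $a_c$ we have $\theta\le\kappa$, so $e^{\theta M_t}\ge cv(Y_t)$. By \eqref{lip}, $\sum_{t\ge n}x_t\le C|\lambda_a|^{-1}e^{-c\lambda_a^2n}$. As $(x_t)$ is nonincreasing, it follows that $x_n\le C(|\lambda_a|n)^{-1}e^{-c\lambda_a^2n}$. For $n\ge\lambda_a^{-2}$ this gives
\begin{equation}\label{dom}
x_n\le Cn^{-1/2}e^{-c\lambda_a^2n}.
\end{equation}
For $n\le\lambda_a^{-2}$ and $a$ near $a_c$, \eqref{dom} follows from Theorem \ref{main} and $x_n\le2R$. By Proposition \ref{mono}, the representation exists and $\delta_q(n)^q\le(2R)^{q-1}x_n$. Now write
\[
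|\lambda_a|^{2-1/q}\sum_{n\ge1}\delta_q(n)=\int_0^\infty\left[|\lambda_a|^{-1}\delta_q\big(\lceil t/\lambda_a^2\rceil\big)^q\right]^{1/q}dt .
\]
By Theorem \ref{main}, the bracket tends to $C_q\E(\sigma\cN/\sqrt t-1)_+$. By \eqref{dom}, it is at most $Ct^{-1/2}e^{-ct}$. Dominated convergence and a change of variable give the result.

(iii) By \eqref{aper}, Lemma \ref{cycle}(c) and the renewal theorem, $\rho_n\to\lambda_a/b_a$. Decomposing at the first and last regenerations, we see that $\delta_q(n)^q$ and $\widetilde\delta_q(n)^q$ both converge to $\lambda_a\mu_a(P\phi_q)/b_a>0$. Proposition \ref{mono} excludes the natural representation, and Lemma \ref{cycle}(b) gives the equivalent.
\end{proof}

\section{An explicit example}\label{s4}

We return to the family $X_t=af(X_{t-1})+\varepsilon_t$ of \cite{DT}, with $a>0$, under the condition on the noise used there.

\begin{proposition}\label{analytic}
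Let $f$ be nonconstant, real analytic and periodic, with minimal period $T$. Suppose that
\[
B_\varepsilon:=\sup_u\sum_{j\in\Z}f_\varepsilon(u+jT)<\infty .
\]
Then $r_a=af$ satisfies H1 and H2, with $\Gamma=T\Z$, on every compact interval $A\subset(0,\infty)$. Moreover, some $a_c>0$ satisfies H3.
\end{proposition}

\begin{proof}
Assumption H1 is clear. In H2 we may take $|d|\le T/2$. Let $k_d(x)=(f(x+d)-f(x))/d$ and $k_0=f'$. Each $k_d$ is analytic, has mean zero over a period and is not identically zero. At every $(x,d)$, some $x$-derivative of $k_d$ of positive order is therefore nonzero. By compactness, $[0,T]\times[-T/2,T/2]$ is covered by finitely many rectangles, on each of which one such derivative is bounded away from zero. Let $m$ be the largest order that occurs.

We use the sublevel set estimate \cite{CCW}: if $|k^{(j)}|\ge c$ on an interval, then the subset where $|k|\le\eta$ has measure at most $C_j(\eta/c)^{1/j}$. For $\alpha=1/(2m)$, it gives
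\[
\sup_{|d|\le T/2}\ \sup_{w\in\R}\int_0^T|k_d(x)-w|^{-\alpha}dx<\infty .
\]
Now
\[
|a\,d\,k_d(x)|_\Gamma^{-\alpha}\le|ad|^{-\alpha}\sum_{|j|\le1+2R/T}\left|k_d(x)-\frac{jT}{ad}\right|^{-\alpha},
\]
and $z+\varepsilon_0$ modulo $T$ has a density bounded by $B_\varepsilon$. This proves H2.

The exponent $\lambda_a$ is continuous on $(0,\infty)$, because the proof of Lemma \ref{walk}(b) only uses H1 and H2 and works with any interval $J$. As in \cite[Proposition 3.3]{DT},
\[
\log a-B_\varepsilon\int_0^T\big|\log|f'(x)|\big|dx\le\lambda_a\le\log a+\log\|f'\|_\infty .
\]
So $\lambda_a$ has a zero. Finally, a nonconstant periodic function is not monotone.
\end{proof}

\begin{proposition}\label{sine}
For $f=\sin$ and standard Gaussian innovations, $\lambda_a$ has exactly one zero $a_c$ in $(0,\infty)$. It lies in $(1.74,2.3)$, and $0.06\le\lambda_a/(a-a_c)\le0.95$ for every other $a$ in this interval.
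\end{proposition}

\begin{proof}
The Fourier series of $\log|\cos|$ gives $\E\log|\cos(z+\varepsilon_0)|=-\log2+V(z)$, where
\[
V(z)=\sum_{k\ge1}\frac{(-1)^{k+1}}ke^{-2k^2}\cos(2kz),\qquad|V|\le0.136,\qquad|V'|\le0.272 .
\]
Thus $\lambda_a=\log(a/2)+\E V(aW_0)$, with $W_t=|\sin X_t|$. This is negative for $a\le1.74$ and positive for $a\ge2.3$.

By symmetry of the noise, $(W_t)$ is a Markov chain whose transition from $w\in[0,1]$ is the law of $|\sin(aw+\varepsilon_0)|$. The density of $\varepsilon_0$ modulo $\pi$ is
\[
p(u)=\frac1\pi\Big(1+2\sum_{k\ge1}e^{-2k^2}\cos(2ku)\Big),\qquad \pi p\ge0.728,\qquad\pi|p'|\le0.545 .
\]
So this chain satisfies Doeblin's condition with constant $0.728$, and its kernels at $a$ and $a'$ are within $0.273|a-a'|$ in total variation. Its invariant laws are then within $0.375|a-a'|$. Hence $a\mapsto\E V(aW_0)$ is Lipschitz with constant at most $0.272\,(1+0.375)=0.374$. On $[1.74,2.3]$, the slopes of $\lambda_a$ therefore lie between $1/2.3-0.374>0.06$ and $1/1.74+0.374<0.95$.
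\end{proof}

\begin{remark}
For this model, Corollary \ref{cor} can be expressed in terms of the amplitude. The sum $\sum_n\delta_2(n)$ is of order $(a_c-a)^{-3/2}$ as $a\uparrow a_c$. At $a_c$, $n^{1/4}\delta_2(n)$ has a finite positive limit. As $a\downarrow a_c$, $\delta_2(\infty)$ is of order $(a-a_c)^{1/2}$. At lag $n$, the passage from one side to the other takes place in a window of width $n^{-1/2}$ around $a_c$.
\end{remark}

\section{Conclusion}

Under H1--H3, the loss of functional dependence follows one scaling law, whatever the regression function and the noise. Near a critical parameter, the natural representation exists exactly when $\lambda\le0$, while its coefficients are summable exactly when $\lambda<0$. The chain satisfies the same Doeblin condition throughout.

Some cases are not covered. When $\sqrt n\lambda\to-\infty$, we have only the upper bound of Corollary \ref{cor}(ii). An exact equivalent there should involve the large deviations of $\sum_t\log|r'(X_t)|$. Our proof is also restricted to scalar models of order one. For vector or higher-order autoregressions, the direction of the perturbation has to be followed together with its size. We expect \eqref{law} to persist for nondegenerate models with a simple top exponent, but we have not proved this.

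\end{document}
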